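\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\expop}{\mathbb{E}}
\DeclareMathOperator{\entop}{\mathbb{H}}
\DeclareMathOperator{\kl}{\mathbb{D}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\setx}{\mathcal{X}}
\newcommand{\sety}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{Rate--Divergence Trade-offs for Fixed-to-Variable Length Resolution Coding of Memoryless Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L^*$ be the largest expected number of symbols that can be generated from $m$ fair bits within un-normalized informational divergence $\eps$ of a memoryless target with finite alphabet and entropy $H$. For fixed $\eps$ and non-uniform targets, it is shown that $HL^*=m+\sqrt{2V\eps m/H}-\frac14\log_2m+O(1)$, where $V$ is $\ln2$ times the varentropy. The converse needs a Diophantine condition, which holds for almost all targets and for all non-uniform targets with algebraic probabilities. For almost all targets, an expansion with bounded remainder is also obtained for polynomially small $\eps$. For $\eps=2^{-2\gamma m}$ with $0<\gamma<1$, the lower limit of $L^*/m$ is determined for every target, with at most one value of $\gamma$ excluded. It equals $(1-\gamma)/H$ if some probability is transcendental. For algebraic targets it can be larger, and it is then attained by a code based on Pisot numbers.
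\end{abstract}

\section{Introduction}

An encoder is handed $m$ fair bits and has to imitate a memoryless source $P_Y$. This paper is about the following question.
\begin{quote}
How many symbols can it produce on average if the informational divergence from the source must not exceed $\eps$?
\end{quote}
To first order, the answer comes from resolvability theory. Han and Verd\'u \cite{hv} developed this theory for block codes, and Hou and Kramer \cite{hk} treated un-normalized divergence. B\"ocherer and Amjad \cite{ba} considered variable length outputs. They proved that the entropy $H$ of the target is the least rate at which the divergence can vanish, see also \cite{ba2}. Their code quantizes a Tunstall tree with $2^{m-q}$ leaves and has divergence $O(2^{-q})$. The quantization bound of B\"ocherer and Geiger \cite[Prop.~4]{bg} improves this to $O(2^{-2q})$. These results do not say whether another tree does better, because the converse concerns only the limiting rate.

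Finer results exist when the output length is fixed. They cover second-order rates \cite{nh}, $f$-divergences \cite{ny}, R\'enyi divergences \cite{yt}, and variable length inputs \cite{yh}. The divergence of one-to-one block matchers is analyzed in \cite{sg,kr}. We are not aware of corresponding converses for many-to-one encoders with a freely chosen output tree.

In this work, we prove such converses and give codes that meet them. Sec.~\ref{sec:setting} states the two results. The first determines the optimal length up to a bounded number of symbols, for fixed or polynomially small $\eps$ and under Diophantine conditions that almost all targets satisfy. The second gives the optimal rate for exponentially small $\eps=2^{-2\gamma m}$, for every target and all but at most one $\gamma\in(0,1)$. The converses are in Sec.~\ref{sec:converse}. We construct two codes in Sec.~\ref{sec:codes} and analyze them in Sec.~\ref{sec:ach}. Sec.~\ref{sec:examples} contains examples.

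\section{Fixed-to-Variable Length Resolution Coding}
\label{sec:setting}

\subsection{Target Distribution}

The target $p=P_Y$ is a positive distribution on a finite alphabet $\sety$ with $|\sety|\geq2$. We write $\log$ for $\log_2$ and put
\[
H=\entop(p),\quad V=\ln2\cdot\operatorname{Var}[\log p(Y)],\quad \mu=\tfrac12\min_ap(a).
\]
For a distribution $r$ on $\sety$ and a word $x$ of length $\ell(x)$, let $r(x)=\prod_ir(x_i)$. A \emph{codebook} $\setx$ is the set of leaves of a finite complete $|\sety|$-ary tree. The numbers $r(x)$, $x\in\setx$, form a distribution $r^\setx$.

\subsection{Encoder}

As in \cite{ba}, a code is a codebook together with an arbitrary map $f\colon\{0,1\}^m\to\setx$. Let $M=2^m$ and $k(x)=|f^{-1}(x)|$. A uniform input gives an output $X$ with $P_X(x)=k(x)/M$. Any non-negative integers $k(x)$ with sum $M$ can be realized. The expected length is $L=\expop[\ell(X)]$ and the resolution rate is $R=m/L$. We study
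\[
L^*(m,\eps)=\sup\{L\colon\kl(P_X\Vert p^\setx)\leq\eps\}.
\]
Throughout, $m$ is large. The positive constants $c,C$ may change from line to line. They and the constants in $O(\cdot)$ depend on the target and on parameters declared fixed, but not on $m$, $\eps$, or the code.

\subsection{Expansion of the Optimal Length}

Define
\begin{equation}
\kappa=\tfrac12\log\tfrac1\eps+\tfrac14\log(1+\eps m),\quad
\delta=2^{-2\kappa}=\frac{\eps}{\sqrt{1+\eps m}}
\end{equation}
and define the remainder $\Delta^*$ by
\begin{equation}
HL^*(m,\eps)=m+\sqrt{2V\eps m/H}-\kappa+\Delta^*.\label{eq:expansion}
\end{equation}
Note that $\kappa\to\infty$ when $\eps$ is bounded.

Let $\|z\|$ be the distance from $z$ to the nearest integer. A real number $\alpha$ is \emph{non-Liouville} if it is rational or if there are $c,\nu>0$ with $\|q\alpha\|\geq cq^{-\nu}$ for all integers $q\geq1$. For a polynomial $G$, let $|G|$ be the largest modulus of a coefficient. A transcendental $\xi$ is \emph{not a $U$-number} if for each $d$ there are $c,w>0$ such that $|G(\xi)|\geq c|G|^{-w}$ for all non-zero $G\in\mathbb Z[z]$ of degree at most $d$. Liouville numbers and $U$-numbers have Lebesgue measure zero \cite[Ch.~8]{baker}.

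\begin{proposition}\label{prop:expansion}
Let $p$ be non-uniform. Fix $A\geq1$ and $\gamma\in(0,1)$, and let $\eps=\eps_m$ satisfy $2^{-2\gamma m}\leq\eps\leq A$.
\begin{enumerate}
\item We have $\Delta^*\geq-C$.
\item Suppose that $\alpha=\log p(a)/\log p(a')$ is non-Liouville for two letters with $p(a)\neq p(a')$. Then $\Delta^*=O(1)$ for $\eps\geq1/A$. If $\alpha$ is also irrational, then $\Delta^*=O(1)$ for $\eps\geq m^{-A}$.
\item Suppose that some $p(a)$ is transcendental. If it is not a $U$-number, then $\Delta^*=o(\kappa)$. In any case, $\liminf_m\Delta^*/\kappa=0$ provided that $\kappa_{m+1}/\kappa_m\to1$.
\end{enumerate}
\end{proposition}

Almost every target satisfies all hypotheses on $p$ in the proposition. A ratio of logarithms of algebraic numbers in $(0,1)$ is non-Liouville by Baker's theorem \cite[Theo.~3.1]{baker}. Hence, for fixed $\eps$, almost every target and every non-uniform algebraic target satisfy
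\begin{equation}
HL^*=m+\sqrt{2V\eps m/H}-\tfrac14\log m+O(1).
\end{equation}
Statement 3) covers the remaining non-uniform targets. So there is no non-uniform target for which a coefficient smaller than $\frac14$ is achievable for all large $m$.

\begin{remark}
For $\eps=c(\log m)^2/m$ we have $\kappa\sim\frac12\log m$. If $\alpha$ is irrational and non-Liouville, it follows that the least divergence of a code with $R\leq H$ is $(1+o(1))H(\log m)^2/(8Vm)$.
\end{remark}

\subsection{Exponentially Small Divergence}

For $\gamma\in(0,1)$, let
\[
\Lambda(\gamma)=\liminf_{m\to\infty}\frac{L^*(m,2^{-2\gamma m})}{m},\qquad u_0=\frac{1-\gamma}{H}.
\]
Thus $1/\Lambda(\gamma)$ is the infimum of the rates at which divergence $2^{-2\gamma m}$ is achievable for all large $m$.

If all $p(a)$ are algebraic, let $F\subset\mathbb R$ be the field that they generate. We need three quantities.
\begin{itemize}
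\item For an embedding $\sigma\colon F\to\mathbb C$, let $H_\sigma=-\sum_ap(a)\log|\sigma p(a)|$. Put $H'=\min_{\sigma\neq\mathrm{id}}H_\sigma$.
\item Let $S$ be the finite set of valuations $v$, attached to prime ideals of $F$, for which some $v(p(a))$ is non-zero. Let $d_v=\sum_ap(a)v(p(a))$ and
\[
u_1=\min\{v(2)/|d_v|\colon v\in S,\ d_v<0\}.
\]
\item Call $v\in S$ \emph{critical} if $v(2)=d_v=0$. Let $B=(B_v)$, indexed by the critical $v$, be a centered Brownian motion such that $B(1)$ has the covariance of $(v(p(Y)))_v$. For $u\geq u_0$, put
\[
\varphi(u)=\Pr[B_v\geq0\text{ on }[u_0,u]\text{ for all critical }v].
\]
\end{itemize}
An empty minimum is $\infty$, and $\varphi=1$ if no $v$ is critical.

\begin{proposition}\label{prop:exponent}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item If some $p(a)$ is transcendental, then $\Lambda(\gamma)=u_0$.
\item If all $p(a)$ are algebraic and $u_0H'\neq1$, then the lower limit is a limit. If $u_0H'>1$ and $u_1>u_0$, then
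\begin{equation}
\Lambda(\gamma)=u_0+\int_{u_0}^{u_1}\varphi(u)\,du.\label{eq:lambda}
\end{equation}
Otherwise, $\Lambda(\gamma)=u_0$.
\end{enumerate}
\end{proposition}

The first statement follows from statement 3) of Prop.~\ref{prop:expansion}, because here $\kappa=\gamma m+o(1)$.

\subsection{Relation to Earlier Work}

The bounds in \cite{ba} give $\Lambda(\gamma)\geq(1-2\gamma)/H$, and together with \cite{bg} they give $\Lambda(\gamma)\geq u_0$. This lower bound is therefore not new. Our contributions are the converses, the terms of order $\sqrt m$ and $\log m$ for fixed $\eps$, and the gain in \eqref{eq:lambda}.

Several tools come from elsewhere. Tunstall coding of a reweighted target was used for one-to-one matching in \cite{ab}. The threshold form of the Tunstall tree is due to Khodak, see \cite{drs}. Diophantine approximation has been applied to variable length source codes in \cite{bds} and to the memory of samplers in \cite{ds26}. The number theoretic arguments that we borrow are credited where they occur.

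\section{Converse}
\label{sec:converse}

We first show that a long output forces the integers $k(x)$ to be small. A small divergence then forces $M$ times the probability of a node to be close to an integer along most paths. The rest of the section determines when this can happen.

\subsection{Length and Multiplicity}

For $b\geq0$, define the tilted target $r_b$ by
\[
r_b(a)=2^{\theta(b)}p(a)^{1+b},\qquad\theta(b)=-\log\sum_ap(a)^{1+b}.
\]
Jensen's inequality gives $\theta(b)\leq bH$. As $b\to0$,
\begin{equation}
\begin{aligned}
\theta(b)&=bH-b^2V/2+O(b^3),\\
\entop(r_b)&=H-bV+O(b^2),\\
\kl(r_b\Vert p)&=b^2V/2+O(b^3).
\end{aligned}\label{eq:taylor}
\end{equation}
We only use $b=O(m^{-1/2})$, so $\mu\leq r_b(a)\leq1-\mu$. Write $D_b=\kl(P_X\Vert r_b^\setx)$. Since $-\expop[\log p(X)]=D_0+\entop(P_X)$ and $\entop(P_X)=m-\expop[\log k(X)]$, every code satisfies
\begin{equation}
\theta(b)L=bm+(1+b)D_0-b\expop[\log k(X)]-D_b.\label{eq:identity}
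\end{equation}

In the setting of Prop.~\ref{prop:expansion}, consider a code with $D_0\leq\eps$. Define $\Delta$ by \eqref{eq:expansion} with $L$ in place of $L^*$, and let
\[
\beta=\sqrt{2H\eps/(Vm)}.
\]
Then
\begin{align*}
HL&\overset{(a)}{\leq}\frac{\beta H}{\theta(\beta)}\Bigl(m+\eps+\frac\eps\beta\Bigr)-\expop[\log k(X)]-\frac{D_\beta}\beta\\
&\overset{(b)}{=}m+\sqrt{\frac{2V\eps m}{H}}-\expop[\log k(X)]-\frac{D_\beta}\beta+O(1)
\end{align*}
where (a) uses \eqref{eq:identity} and $\beta H/\theta(\beta)\geq1$, and (b) uses \eqref{eq:taylor}.

If $\eps m\geq1$, put $b=\beta$, which is of the same order as $\delta$. If $\eps m<1$, put $b=0$, so that $D_b\leq\eps\leq\sqrt2\delta$. In both cases $b=O(\delta)$ and
\begin{equation}
\Delta\leq\kappa-\expop[\log k(X)]-cD_b/\delta+C.\label{eq:delta1}
\end{equation}
Let $\kappa'=-\frac12\log(\delta+D_b)$. Then $\kappa'\leq\kappa$ and $D_b\leq2^{-2\kappa'}$. Since $\kappa-\kappa'=\frac12\log(1+D_b/\delta)\leq cD_b/\delta+C$, we obtain
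\begin{equation}
\Delta\leq\expop[\kappa'-\log k(X)]+C.\label{eq:delta2}
\end{equation}

\subsection{Accuracy Along a Path}

Let $Z=Z_1Z_2\dotsb$ be iid according to $r=r_b$, and let $\tau$ be the length of the codeword with which $Z$ starts. Put
\[
K_t=Mr(Z_1\dotsb Z_t),\qquad t(W)=\min\{t\colon K_t<W\}.
\]
For $t\leq\tau$, let $k_t$ be the number of inputs whose codeword starts with $Z_1\dotsb Z_t$. Call $Z$ \emph{$\lambda$-accurate} if $|k_t-K_t|\leq\lambda K_t$ for all $t\leq\tau$.

\begin{lemma}\label{lem:accurate}
The probability that $Z$ is not $\lambda$-accurate is at most $\sqrt{2D_b}/\lambda$. The probabilities of any event under the laws of $X$ and $Z_1\dotsb Z_\tau$ differ by at most $\sqrt{D_b}$.
\end{lemma}
\begin{IEEEproof}
Pinsker's inequality gives $\sum_x|P_X(x)-r(x)|\leq\sqrt{2D_b}$, which implies the second statement. The nodes at which accuracy fails for the first time have disjoint subtrees. The leaves below such a node $y$ contribute at least $\lambda r(y)$ to the sum. Adding over $y$ proves the first statement.
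\end{IEEEproof}

\subsection{Fixed and Polynomially Small Divergence}

\begin{lemma}\label{lem:spread}
Let $\alpha$ be as in statement 2) of Prop.~\ref{prop:expansion} and fix $A'\geq1$. Suppose that $0\leq b\leq A'/\sqrt m$, and that $b\geq1/(A'\sqrt m)$ if $\alpha$ is rational. There is a constant $s>0$ such that
\[
\Pr[\|K_{t(W)}\|\leq\eta]\leq C\eta^s
\]
for all $1\leq W\leq m^{A'}$ and $m^{-A'}\leq\eta\leq1$.
\end{lemma}
\begin{IEEEproof}
We may assume that $\eta$ is below a small constant. Let $\nu\geq1$ be an exponent for which $\alpha$ is non-Liouville, with $\nu=1$ if $\alpha$ is rational. Fix an integer $d\geq6A'(\nu+1)$ and put
\[
\omega_0=(\sqrt\eta/W)^{1/d},\quad s=\frac1{2d(d+1)},\quad N=\lfloor\eta^{-s}\rfloor.
\]
Then $\omega_0^{-(\nu+1)}\leq m^{1/4}$ and $N\omega_0\leq\eta^{1/(2d)-s}\leq\eta^s$.

\emph{Step 1: a small shift.} We find $w\in\mathbb Z^\sety$ with
\begin{equation}
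\omega:=\langle w,\ln r\rangle\in[\omega_0,4\omega_0],\qquad|w|_1\leq C\omega_0\sqrt m.\label{eq:shift}
\end{equation}
Let $\alpha$ be irrational. Dirichlet's theorem gives an integer vector $w'$ supported on $\{a,a'\}$ with $|w'|_1\leq C/\omega_0$ and $0<\langle w',\ln p\rangle\leq\omega_0$. The non-Liouville property gives $\langle w',\ln p\rangle\geq c\omega_0^\nu$. So a multiple $w$ of $w'$ has $\langle w,\ln p\rangle\in[2\omega_0,3\omega_0]$ and $|w|_1\leq C\omega_0^{-\nu}\leq C\omega_0m^{1/4}$. Replacing $p$ by $r$ changes the inner product by $O(b|w|_1)=o(\omega_0)$.

Let $\alpha$ be rational. As $\alpha\neq1$, there is a fixed integer vector $w'$ with $\langle w',\ln p\rangle=0$ and positive coordinate sum. Then $\langle w',\ln r\rangle$ is a fixed positive multiple of $\theta(b)$. It is therefore of order $m^{-1/2}=o(\omega_0)$, and a multiple of $w'$ satisfies \eqref{eq:shift}.

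\emph{Step 2: few shifts land near an integer.} For $\xi\in[\mu W/e,W]$, at most $d$ indices $i\in\{0,\dotsc,N-1\}$ satisfy $\|\xi e^{i\omega}\|\leq\eta$. To see this, we use the divided difference method for integer points near a curve, see \cite{hs}. Suppose that $i_0<\dotsb<i_d$ are such indices. The $d$th divided difference of the nearest integers is a rational number with denominator at most
\[
\prod_{j<l}(i_l-i_j)\leq N^{d(d+1)/2}\leq\eta^{-1/4}.
\]
It differs by at most $(d+1)\eta$ from the divided difference of $i\mapsto\xi e^{i\omega}$. The latter equals $\xi\omega^de^{z\omega}/d!$ for some $z\in[0,N]$. Since $N\omega\leq1$, this lies in $[c\sqrt\eta,C\sqrt\eta]$. For small $\eta$, the rational number thus lies in $(0,\eta^{1/4})$, a contradiction.

\emph{Step 3: averaging over the shifts.} Let $T_t\in\mathbb Z^\sety$ count the letters in $Z_1\dotsb Z_t$. For $n\in\mathbb Z^\sety$, put $K(n)=Me^{\langle n,\ln r\rangle}$ and
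\begin{align*}
\mathcal G&=\{n\colon\mu W\leq K(n)<W,\ \|K(n)\|\leq\eta\},\\
h(n)&=\Pr[n+T_t\in\mathcal G\text{ for some }t\geq0].
\end{align*}
It suffices to bound $h(0)$. If $n+T_t+iw\in\mathcal G$ with $0\leq i<N$, then $K(n+T_t)\in[\mu W/e,W]$. On each path this holds for $O(1)$ values of $t$. Step 2 therefore gives
\begin{equation}
\sum_{i=0}^{N-1}h(n+iw)\leq C\quad\text{for all }n.\label{eq:hsum}
\end{equation}
Choose $t_0=\lfloor cm\rfloor$ with $M\mu^{2t_0}\geq W$. The walk $T_t$ cannot enter $\mathcal G$ up to time $2t_0$, so $h(0)=\expop[h(T_t)]$ for $t\leq2t_0$. For the unit vector $e_y$ of a letter $y$, we have
\[
\frac{\Pr[T_t+e_y=n]}{\Pr[T_{t+1}=n]}=\frac{n(y)}{(t+1)r(y)}.
\]
By the variance of the binomial distribution, $T_t+e_y$ and $T_{t+1}$ are within variational distance $O(t^{-1/2})$. The same then holds for $T_t$ and $T_{t+1}-e_y$. We add or remove the $i|w|_1=O(\sqrt m)$ unit vectors of $iw$ one at a time. This shows that $T_{t_0}+iw$ is within distance $O(N|w|_1/\sqrt m)=O(\eta^s)$ of some $T_t$ with $t\leq2t_0$. Hence $h(0)\leq\expop[h(T_{t_0}+iw)]+C\eta^s$. Averaging over $i$ and using \eqref{eq:hsum} gives $h(0)\leq C/N+C\eta^s$.
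\end{IEEEproof}

We now prove the upper bound in statement 2) of Prop.~\ref{prop:expansion}. For an integer $j$ with $2\leq j\leq\kappa'$, put
\[
\lambda=2^{j/2-\kappa'}\leq\tfrac12,\quad W=2^{\kappa'-j+1},\quad\eta=\lambda W=2^{1-j/2}.
\]
Since $\kappa'\leq\kappa=O(\log m)$, Lemma~\ref{lem:spread} applies with a fixed $A'$. If $Z$ is $\lambda$-accurate and $k_\tau<W/2$, then $K_\tau<W$. In that case $t(W)\leq\tau$ and $\|K_{t(W)}\|\leq\eta$. Lemmas~\ref{lem:accurate} and~\ref{lem:spread} give
\[
\Pr[\kappa'-\log k(X)>j]\leq2^{-\kappa'}+\sqrt2\,2^{-j/2}+C\eta^s\leq C2^{-cj}.
\]
For $j>\kappa'$ the probability is zero, because $k(X)\geq1$. Summing over $j$ and using \eqref{eq:delta2}, we get $\Delta\leq C$.

\subsection{Transcendental Targets}

The next lemma is known in terms of exponents of simultaneous approximation. Its second part and the Hankel matrix argument are due to Davenport and Schmidt \cite{dsch}. For the first part, see Schleischitz \cite{schl}. We prove the form that we need.

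\begin{lemma}\label{lem:hankel}
Fix a transcendental $\xi\in(0,1)$ and $\zeta>0$, and let $Q_m\to\infty$. Consider the system
\begin{equation}
1\leq k_0\leq Q_m,\quad|k_i-k_0\xi^i|\leq Q_m^{-\zeta}\quad(1\leq i\leq N)\label{eq:system}
\end{equation}
in integers $k_0,\dotsc,k_N$. If $\xi$ is not a $U$-number, then for some $N$ it is unsolvable for all large $m$. If $\log Q_{m+1}/\log Q_m\to1$, then for some $N$ it is unsolvable for infinitely many $m$.
\end{lemma}
\begin{IEEEproof}
Fix integers $d>1/\zeta$ and $N\geq4d$, and consider a solution with $Q=Q_m$ large. In the matrix $(k_{i+j})$, $0\leq i\leq N-d$, $0\leq j\leq d$, subtract $\xi^j$ times column $0$ from column $j\geq1$. This shows that every minor of order $d+1$ is $O(Q^{1-\zeta d})$. Being an integer, it is zero. So there is a least $h\leq d$ for which some non-zero $G=\sum_{j\leq h}G_jz^j\in\mathbb Z[z]$ satisfies
\[
\sum_jG_jk_{i+j}=0\qquad(0\leq i\leq N-h).
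\]
We have $h\geq1$, and we take the $G_j$ coprime.

By minimality, the $h$ vectors $(k_j,\dotsc,k_{j+N-h+1})$, $0\leq j<h$, are linearly independent. They are orthogonal to the coefficient vectors of $z^iG$, $0\leq i\leq N-2h+1$. By counting dimensions, the two families span orthogonal complements in $\mathbb R^{N-h+2}$. By Gauss's lemma, the second family is a basis of the integer points in its span. The integer points of a rational subspace and of its orthogonal complement have the same covolume \cite{schmidt}. The second family thus has volume $O(Q^d)$. This volume is a continuous, positive, homogeneous function of $G\in\mathbb R^{h+1}\setminus\{0\}$ of degree $N-2h+2\geq N/2$. Hence
\begin{equation}
|G|\leq CQ^{2d/N},\qquad|G(\xi)|\leq C|G|Q^{-\zeta}\label{eq:poly}
\end{equation}
where the second bound follows from \eqref{eq:system} and $\sum_jG_jk_j=0$.

If $\xi$ is not a $U$-number, then \eqref{eq:poly} contradicts $|G(\xi)|\geq c|G|^{-w}$ once $N>2d(w+1)/\zeta$ and $Q$ is large.

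For the second part, take $N>8d^4/\zeta$ and suppose that \eqref{eq:system} is solvable for all large $m$. Then $|G(\xi)|\leq Q_m^{-3\zeta/4}$, so $G$ has a root $\xi_m$ with $|\xi-\xi_m|\leq Q_m^{-3\zeta/(4d)}$. By Liouville's inequality, distinct roots of non-zero integer polynomials $G,\tilde G$ of degree at most $d$ differ by at least $c(|G||\tilde G|)^{-d^2}$. Thus $\xi_m\neq\xi_{m+1}$ would imply $|\xi_m-\xi_{m+1}|\geq Q_m^{-4d^3/N-o(1)}$, which is impossible for large $m$. So $\xi_m$ is eventually constant and equal to $\xi$, contradicting transcendence.
\end{IEEEproof}

We now prove the upper bounds in statement 3) of Prop.~\ref{prop:expansion}. Fix $\zeta\in(0,\frac15)$ and take $N$ from Lemma~\ref{lem:hankel} with $\xi=p(a)$ and $Q_m=2^\kappa$. It suffices to show that for large $m$, a code with $\Delta\geq5\zeta\kappa$ yields a solution of \eqref{eq:system}.

For such a code, \eqref{eq:delta1} gives $D_b=O(\kappa\delta)$, so $\kappa'=\kappa-O(\log\kappa)$. The variable $\kappa'-\log k(X)$ is at most $\kappa$, and by \eqref{eq:delta2} its mean is at least $5\zeta\kappa-C$. It therefore exceeds $4\zeta\kappa$ with probability at least $\zeta-o(1)$. Put
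\[
\lambda=2^{\zeta\kappa-\kappa'},\qquad W=2^{\kappa'-3\zeta\kappa}\leq M.
\]
By Lemma~\ref{lem:accurate}, with probability at least $\zeta-o(1)$, the path is $\lambda$-accurate and $K_\tau\leq2^{1-\zeta\kappa}W$. The latter implies $\tau\geq t(W)+c\kappa$. The $\lfloor c\kappa\rfloor$ letters after the stopping time $t(W)$ are iid, so with probability $1-o(1)$ they contain $N$ consecutive letters $a$. Hence there are a path and a time $t$ with $K_t<W$, $k_t\geq1$, and
\[
|k_{t+i}-K_tr(a)^i|\leq\lambda W=2^{-2\zeta\kappa}\qquad(0\leq i\leq N).
\]
Moreover, $W|r(a)-p(a)|=O(W\delta)=O(2^{-\kappa})$. Thus $k_t,\dotsc,k_{t+N}$ solve \eqref{eq:system}.

\subsection{Algebraic Targets}

A real algebraic number $z>1$ is \emph{pseudo-Pisot} if $\Tr_{\mathbb Q(z)/\mathbb Q}z$ is an integer and all other conjugates of $z$ have modulus less than one. This includes the integers $z>1$. We use the following case of the Main Theorem of Corvaja and Zannier \cite{cz}, in which $\mathrm{Ht}$ is the absolute multiplicative Weil height.
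\begin{quote}
Let $\Gamma$ be a finitely generated multiplicative group of real algebraic numbers and let $c>0$. Only finitely many $z\in\Gamma$ with $z>1$ satisfy $0<\|z\|<\mathrm{Ht}(z)^{-c}$ without being pseudo-Pisot.
\end{quote}

We prove the upper bound in statement 2) of Prop.~\ref{prop:exponent}. Consider codes with $D_0\leq2^{-2\gamma m}$, let $r=p$, and fix $u'>u_0$. We write \emph{whp} for ``with probability tending to one''.

By Lemma~\ref{lem:accurate}, $Z$ is whp $\lambda$-accurate for $\lambda=m2^{-\gamma m}$. Then $k_\tau\geq1$ and $K_\tau\geq\frac12$. Hence $\tau\leq Cm$, and $K_t>1$ for $t\leq\tau-C_0$ with a constant $C_0$. Since $1-u'H<\gamma$, the law of large numbers gives whp $\lambda K_t\leq2^{-cm}$ for all $t\geq u'm$. The numbers $K_t$ lie in the group generated by $2$ and the $p(a)$, and $\mathrm{Ht}(K_t)\leq2^{Cm}$ for $t\leq\tau$. For large $m$, none of the finitely many exceptions in the quoted theorem is within $2^{-cm}$ of an integer. Therefore, whp,
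\begin{equation}
K_t\text{ is pseudo-Pisot for }u'm\leq t\leq\tau-C_0.\label{eq:pisot}
\end{equation}

\emph{Conjugates.} Suppose that $u_0H'<1$. Choose $\sigma\neq\mathrm{id}$ and $u'$ arbitrarily close to $u_0$ with $u'H_\sigma<1$, and let $t=\lceil u'm\rceil$. Then $|\sigma K_t|>1$ whp. If $|\sigma p(a)|=p(a)$ held for all $a$, then $\sum_a\sigma p(a)=1$ would force $\sigma=\mathrm{id}$. So $\log|\sigma K_t/K_t|$ is a sum of $t$ iid variables that are not identically zero. By the law of large numbers or the central limit theorem, it is non-zero whp. Thus $K_t$ is whp not pseudo-Pisot, and \eqref{eq:pisot} gives
\begin{equation}
\Pr[\tau>um]\to0\quad\text{if }u_0H'<1\text{ and }u>u_0.\label{eq:tail1}
\end{equation}

\emph{Valuations.} There is a word $y$ whose prefix probabilities span $F$ over $\mathbb Q$. Indeed, the probabilities of the extensions of any word span $F$, so a word can be extended to enlarge the span until it equals $F$.

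Suppose that $y$ occurs in $Z$ right after time $t$, with $t$ and $t+\ell(y)$ in the range of \eqref{eq:pisot}. Then $\Tr_{F/\mathbb Q}(K_tp(y'))\in\mathbb Z$ for all prefixes $y'$ of $y$. The trace form is non-degenerate, so $K_t$ lies in a fixed finitely generated $\mathbb Z$-module. Hence $v(K_t)\geq-C$ for all $v\in S$. Whp, $y$ occurs in every window of length $\lceil(\log m)^2\rceil$ among the first $Cm$ letters, and each letter changes $v(K_t)$ by $O(1)$. Fix $u>u'$. Outside an event of vanishing probability, $\tau>um$ therefore implies
\[
v(K_t)=mv(2)+\sum_{i\leq t}v(p(Z_i))\geq-C(\log m)^2
\]
for all $v\in S$ and $u'm\leq t\leq um$. The law of large numbers gives
\begin{equation}
\Pr[\tau>um]\to0\quad\text{if }u>\max\{u_0,u_1\}.\label{eq:tail2}
\end{equation}
Applying Donsker's theorem to the critical $v$ and then letting $u'\downarrow u_0$ gives
\begin{equation}
\limsup_m\Pr[\tau>um]\leq\varphi(u)\quad\text{if }u>u_0.\label{eq:tail3}
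\end{equation}

\emph{Expected length.} By Lemma~\ref{lem:accurate}, \eqref{eq:tail1}--\eqref{eq:tail3} also hold for $\ell(X)$ in place of $\tau$. If $k(x)\geq1$ and $\ell(x)>Cm$ with $C$ large, then $\log(P_X(x)/p(x))\geq c\ell(x)$. The positive part of this logarithm has mean at most $D_0+1$, so these codewords contribute $O(1)$ to $L$. Hence
\[
\frac Lm=\int_0^C\Pr[\ell(X)>um]\,du+O(1/m).
\]
The reverse Fatou lemma now bounds $\limsup L/m$ by the value stated in Prop.~\ref{prop:exponent}.

\section{Two Fixed-to-Variable Length\\Resolution Codes}
\label{sec:codes}

Both codes use \emph{cumulative rounding}. Given non-negative $z_1,z_2,\dotsc$ with an integer sum, it replaces $z_i$ by $\lfloor z_1+\dotsb+z_i\rfloor-\lfloor z_1+\dotsb+z_{i-1}\rfloor$. This preserves the total and changes each term and each partial sum by less than one.

\subsection{Tilted Tunstall Code}

Let $b=\max\{0,\beta-C_1/m\}$, where the constant $C_1$ is chosen in Sec.~\ref{sec:div}. For a uniform target, let $b=0$. Put $r=r_b$ and $W=2^{\kappa+1}/\mu$. We have $W\leq M$ because $\kappa\leq\gamma m+O(\log m)$.

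Starting at the root, split every node $x$ with $Mr(x)\geq W$. The leaves satisfy
\begin{equation}
\mu W\leq Mr(x)<W\label{eq:leaves}
\end{equation}
and have length $O(m)$. Sort them by length and obtain the $k(x)$ by cumulative rounding of the numbers $Mr(x)$.

\subsection{Pisot Code}

Let the target be algebraic, $g=[F:\mathbb Q]$, and $K(x)=Mp(x)$. Choose a word $y^*$ of length $\lceil\log m\rceil$ and put
\[
\rho=p(y^*),\qquad W=m2^{\gamma m}/\rho.
\]
Then $\rho\to0$ and $\log W=\gamma m+O(\log m)$. Call a word $x$ \emph{admissible} if one of the following holds.
\begin{enumerate}
\item[(i)] $K(x)\geq W$.
\item[(ii)] The word does not start with $y^*$, $K(x)$ is an algebraic integer, and $|\sigma K(x)|\leq K(x)/W$ for all $\sigma\neq\mathrm{id}$.
\end{enumerate}
Starting at the root, split a node whenever all its children are admissible. In case (ii), the norm of $K(x)$ is a non-zero integer, so $K(x)\geq1$. The tree is therefore finite. It contains $y^*$, because all words of length at most $\lceil\log m\rceil$ satisfy (i).

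For a leaf that does not start with $y^*$, let $k(x)$ be an integer nearest to $K(x)$. Then $|k(x)-K(x)|\leq gK(x)/W$. In case (ii), this holds because $\Tr_{F/\mathbb Q}K(x)$ is an integer. These leaves use $M(1-\rho)+J$ inputs, where $|J|\leq gM/W<M\rho$. Assign the remaining $M\rho-J$ inputs to the leaves that start with $y^*$, by cumulative rounding of the numbers $K(x)(1-J/(M\rho))$. These leaves satisfy (i). Hence every leaf has
\begin{equation}
\Bigl|\frac{k(x)}{K(x)}-1\Bigr|\leq\frac{g+1}{\rho W}.\label{eq:relerr}
\end{equation}

\subsection{Discussion of the Constructions}
\begin{itemize}
\item When $\eps m$ is large, the first code spends most of the permitted divergence on a tilt, which lowers the entropy per symbol. Only about $\sqrt{\eps/m}$ is left for quantization. This causes the term $\frac14\log m$.
\item The second code keeps splitting below the threshold $W$ as long as the numbers $K(x)$ are close to their traces. The subtree at $y^*$ absorbs the total rounding error.
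\end{itemize}

\section{Achievability}
\label{sec:ach}

\subsection{Informational Divergence}
\label{sec:div}

From $\log z\leq(z-1)\log e$, we have
\begin{equation}
\kl(P_X\Vert r^\setx)\leq2\sum_xr(x)\Bigl(\frac{P_X(x)}{r(x)}-1\Bigr)^2.\label{eq:chi}
\end{equation}
For the Pisot code, \eqref{eq:relerr} and \eqref{eq:chi} give $D_0\leq2(g+1)^2m^{-2}2^{-2\gamma m}\leq2^{-2\gamma m}$.

For the tilted Tunstall code, \eqref{eq:leaves} and \eqref{eq:chi} give $D_b\leq2/(\mu W)^2\leq\delta$. Let $L_r=\sum_xr(x)\ell(x)$. Because the leaves were sorted, the distribution functions of the length under $P_X$ and $r^\setx$ differ by less than $1/M$. Thus
\begin{equation}
L=L_r+O(m/M).\label{eq:lengths}
\end{equation}
Wald's identity and \eqref{eq:leaves} give
\begin{equation}
\entop(r)L_r=-\sum_xr(x)\log r(x)=m-\kappa+O(1).\label{eq:wald}
\end{equation}
If $b=0$, then $D_0\leq\delta\leq\eps$. If $b>0$, write
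\[
\log\frac{r(x)}{p(x)}=\frac{b\log r(x)+\theta(b)\ell(x)}{1+b}.
\]
By \eqref{eq:leaves} and \eqref{eq:lengths}, the means of this function under $P_X$ and $r^\setx$ differ by $O(b)$. Consequently,
\begin{align*}
D_0&\overset{(a)}{=}D_b+L_r\kl(r\Vert p)+O(b)\\
&\overset{(b)}{\leq}\frac{b^2Vm}{2H}+C\beta\\
&\overset{(c)}{\leq}\eps-\frac{C_1V}{2H}\beta+C\beta
\end{align*}
where (a) uses Wald's identity, (b) uses \eqref{eq:taylor}, \eqref{eq:wald}, $\delta=O(\beta)$ and $\beta^3m=O(\beta)$, and (c) uses $b^2\leq\beta^2-C_1\beta/m$. The constant $C$ is valid for all $b\in[0,\beta]$, so it does not depend on $C_1$. Choosing $C_1=2HC/V$ gives $D_0\leq\eps$.

\subsection{Rate of the Tilted Tunstall Code}

For a non-uniform target, \eqref{eq:taylor}, \eqref{eq:lengths} and \eqref{eq:wald} give
\begin{align*}
HL&=(m-\kappa+O(1))\bigl(1+bV/H+O(b^2)\bigr)\\
&=m+\sqrt{2V\eps m/H}-\kappa+O(1)
\end{align*}
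where we used $b=\beta+O(1/m)$, $m\beta^2=O(1)$ and $\kappa\beta=O(1)$. This proves statement 1) of Prop.~\ref{prop:expansion}. With Sec.~\ref{sec:converse}, it also completes statements 2) and 3).

For a uniform target, the same equations give $HL=m-\kappa+O(1)$. In particular, $\Lambda(\gamma)\geq u_0$ for every target.

\subsection{Rate of the Pisot Code}

It remains to treat the case $u_0H'>1$ and $u_1>u_0$. Fix $u\in(u_0,u_1)$. Since $u_0(H'-H)>\gamma$, every $u'<u_0$ close to $u_0$ satisfies $u'(H'-H)>\gamma$ and $1-u'H>\gamma$. Fix such a $u'$ and let $Z$ be iid according to $p$. By $\rho\to0$ and the strong law of large numbers, the following hold whp.
\begin{itemize}
\item $Z$ does not start with $y^*$.
\item For $t\leq u'm$, all children of $Z_1\dotsb Z_t$ satisfy (i).
\item For $u'm\leq t\leq um$, each child $x$ of $Z_1\dotsb Z_t$ has $|\sigma K(x)|\leq K(x)/W$ for all $\sigma\neq\mathrm{id}$, and $v(K(x))\geq0$ for all non-critical $v\in S$.
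\end{itemize}
The last claim uses that $v(2)+zd_v>0$ for such $v$ and all $z\in[u',u]$. For $v\notin S$, we always have $v(K(x))=mv(2)\geq0$. Suppose that in addition $v(K_t)\geq\max_a|v(p(a))|$ for all critical $v$ and $u'm\leq t\leq um$. Then all these children are admissible, so $\tau>um$. Donsker's theorem gives
\[
\liminf_m\Pr[\tau>um]\geq\Pr[\text{all }B_v>0\text{ on }[u',u]].
\]
As $u'\uparrow u_0$, the right side tends to $\Pr[\text{all }B_v>0\text{ on }[u_0,u]]$ by continuity of the paths. Each $B_v(u_0)$ is a non-degenerate Gaussian variable that is independent of the later increments. So the minimum of $B_v$ on $[u_0,u]$ has no atom, and the limit equals $\varphi(u)$.

By Lemma~\ref{lem:accurate}, we may replace $\tau$ by $\ell(X)$. The second item above also gives $\Pr[\ell(X)>um]\to1$ for $u<u_0$. Integrating over $u$ and using Fatou's lemma shows that $\liminf L/m$ is at least the right side of \eqref{eq:lambda}. This completes the proof of Prop.~\ref{prop:exponent}.

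\section{Numerical Examples}
\label{sec:examples}

\subsection{Three Targets}

The example in \cite{ba} is $p=(0.211,0.789)$. The ratio of the logarithms is irrational, because the prime $211$ occurs only in the first probability. So \eqref{eq:expansion} holds with $\Delta^*=O(1)$ for $m^{-A}\leq\eps\leq A$, with $\sqrt{2V/H}\approx1.06$. Both probabilities have $5$-adic valuation $-3$. Hence $u_1=0$, and Tunstall coding attains $\Lambda(\gamma)=(1-\gamma)/H$ for all $\gamma\in(0,1)$.

Next, let $p=\bigl(\frac{2+\sqrt2}4,\frac{2-\sqrt2}4\bigr)$. Then $H\approx0.601$ and $H'=3-H$. The only valuation in $S$ has $v(2)=2$ and $d_v=-3$, so $u_1=\frac23$. We get
\[
\Lambda(\gamma)=\tfrac23\quad\text{for}\quad1-\tfrac23H<\gamma<1-H/H'.
\]
The endpoints are approximately $0.599$ and $0.750$. Within this interval, a better exponent costs no rate. At the right endpoint, $\Lambda$ jumps from $\frac23$ to $1/H'\approx0.417$.

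Finally, let $p=(\frac38,\frac13,\frac14,\frac1{24})$. Here $H=\frac74$, $H'=\infty$ and $u_1=\frac47$, and the prime $3$ is critical. L\'evy's arcsine law gives $\varphi(u)=\frac1\pi\arcsin\sqrt{u_0/u}$, and so
\[
\Lambda(\gamma)=\frac47\Bigl[\frac{1-\gamma}2+\frac{\arcsin\sqrt{1-\gamma}+\sqrt{\gamma(1-\gamma)}}\pi\Bigr].
\]
At $\gamma=\frac12$, this exceeds $u_0$ by the factor $1+1/\pi$.

\subsection{Discussion}

Three cases remain open. When $\eps$ decays faster than every power of $m$, we obtain the remainder $o(\kappa)$ for almost all targets, but not $O(1)$. When all transcendental probabilities of a target are $U$-numbers, Prop.~\ref{prop:exponent} determines only the lower limit of $L^*/m$. For algebraic targets, the single value of $\gamma$ with $u_0H'=1$ is not covered.

\end{document}
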